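# Minmax Regret Shortest Paths with a Fixed Number of Interval Scenarios: An Approximation Scheme for Acyclic Networks and a Hardness Gap for General Ones

Claude

*Autonomous unpublished manuscript*

**Abstract** In the model of Kasperski (2008), uncertain costs range over a union of $k$ boxes, called interval scenarios, and the minmax regret can be approximated within $2k$. We study the shortest path problem in this model for fixed $k$. In acyclic digraphs it has a polynomial time approximation scheme for every fixed $k$. In general directed or undirected graphs such a scheme exists for $k=1$, but for every $k\ge 2$ approximation within some absolute constant greater than 1 is NP-hard. The ratio $2+\varepsilon$ is attainable in all graphs for every fixed $k$. Thus, unless P = NP, structural and local uncertainty together are harder to approximate than either of them alone.

**Keywords** Minmax regret, interval scenarios, shortest path, approximation scheme, hardness of approximation

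**JEL classification** C61, C79

## 1. Introduction

A traveller who must fix a route in advance faces two kinds of uncertainty. The network as a whole may be in one of several states, and within each state the time needed on each road is known only roughly. Kasperski (2008) called these *structural* and *local* uncertainty. He modelled them together by letting nature choose first one of $k$ boxes and then a cost vector in that box. The traveller minimizes the largest possible regret. Kasperski gave an integer program and a $2k$-approximation algorithm for this model. The question we address is whether combining the two kinds of uncertainty creates a computational difficulty that neither has by itself.

Each kind has been studied separately (see Kouvelis and Yu 1997, Aissi et al. 2009). For a fixed number of deterministic scenarios, the minmax regret shortest path problem has a fully polynomial time approximation scheme, or FPTAS (Aissi et al. 2007). If the number of scenarios is unbounded, no constant ratio is possible, even in acyclic graphs, unless NP has quasi-polynomial algorithms (Kasperski and Zieliński 2009).

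For one box the problem is NP-hard in acyclic graphs with bounds in $\{0,1\}$ (Averbakh and Lebedev 2004), so it has no FPTAS unless P = NP. An FPTAS exists for series-parallel graphs (Kasperski and Zieliński 2007). In general, the best published ratio that we know of is 2 (Kasperski and Zieliński 2006). Kasperski and Zieliński (2026) recently proved inapproximability results with one box for spanning trees, assignments and linear programs, but not for paths.

Our results are summarized in Table 1, where PTAS stands for polynomial time approximation scheme. The main ones are those for $k\ge2$. The scheme for one box in general graphs comes from the same proof as the acyclic one and is used to obtain the ratio $2+\varepsilon$.

**Table 1.** Approximability of minmax regret shortest path with $k$ interval scenarios

| Network | $k=1$ | fixed $k\ge2$ |
|---|---|---|
| directed acyclic | PTAS | PTAS |
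| general, directed or undirected | PTAS | ratio $2+\varepsilon$; no PTAS unless P = NP |

The dividing line has a simple explanation. Our algorithm sweeps through the network and remembers $O(\log n)$ bits about the distances behind it. In an acyclic graph all boxes can be swept in the same order. In a general graph each box has its own order, and we show that two orders suffice to encode a hard constraint satisfaction problem.

Several earlier ideas are used. Storing older information with lower precision comes from data stream algorithms (Datar et al. 2002). The hardness proof relies on the monotone expanders of Bourgain and Yehudayoff (2013) and on assignment testers (Ben-Sasson et al. 2006, Dinur and Reingold 2006, Dinur 2007). It also borrows polynomial encodings and proof composition from Arora et al. (1998), and expander replacement from Papadimitriou and Yannakakis (1991). Dvir and Wigderson (2010) observed that such replacement can preserve monotonicity.

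Section 2 defines the problem and states the theorems. Section 3 gives the algorithms, and Section 4 proves the hardness result.

## 2. The shortest path problem with interval scenarios

Let $G=(V,E)$ be a graph, and let $\Phi\neq\emptyset$ be the set of simple paths from $s$ to $t$, where $s\ne t$. For $j=1,\dots,k$, the $j$-th *interval scenario*, or *box*, is $\times_{e\in E}[\ell^j_e,u^j_e]$, with nonnegative rational bounds. Put $w^j=u^j-\ell^j$.

For a vector $\mathbf c$ we write $\mathbf c(A)=\sum_{e\in A}c_e$, and $\hat F(\mathbf c)$ is the cost of a shortest path. The regret of $X\in\Phi$ under $\mathbf c$ is $D(X,\mathbf c)=\mathbf c(X)-\hat F(\mathbf c)$. Let $D^j(X)$ be its maximum over box $j$, and let $D(X)=\max_jD^j(X)$. The MINMAX REGRET PATH problem asks for a path attaining $OPT=\min_{X\in\Phi}D(X)$.

For $B\subseteq E$, let $\mathbf c^j_B$ equal $u^j$ on $B$ and $\ell^j$ elsewhere. Put $d^j(X,Y)=u^j(X\setminus Y)-\ell^j(Y\setminus X)$. The following relations are standard (see Kasperski and Zieliński 2006):

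$$D^j(X)=u^j(X)-\hat F(\mathbf c^j_X)=\max_{Y\in\Phi}d^j(X,Y),\tag{1}$$

$$D^j(X)\le D^j(Y)+d^j(X,Y).\tag{2}$$

By (1), the symmetric difference of two paths satisfies

$$w^j(X\triangle Y)=d^j(X,Y)+d^j(Y,X)\le D(X)+D(Y).\tag{3}$$

**Theorem 1.** *MINMAX REGRET PATH has a deterministic PTAS in each of the following cases:*

*(A) $G$ is an acyclic digraph and $k$ is fixed;*

*(B) $G$ is any directed or undirected graph and $k=1$.*

**Theorem 2.** *For every fixed $k$ and $\varepsilon>0$, MINMAX REGRET PATH in directed or undirected graphs can be approximated within $2+\varepsilon$ in polynomial time.*

**Theorem 3.** *There is a constant $\rho>1$ such that, for every $k\ge2$, approximating MINMAX REGRET PATH within $\rho$ is NP-hard. This holds for directed and for undirected graphs, even if all bounds are polynomially bounded integers and all widths are 0 or 1.*

## 3. Approximation algorithms

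An undirected instance can be made directed. Replace each edge $e=\{a,b\}$ by a new arc $(e',e'')$ carrying its intervals, together with zero-cost arcs from $a$ and $b$ to $e'$ and from $e''$ to $a$ and $b$. We therefore consider only digraphs, and we delete all nodes that lie on no walk from $s$ to $t$. Cases (A) and (B) are treated together. Logarithms are binary.

### 3.1 Reduction to unit intervals

Theorem 1 follows from an additive guarantee.

**Proposition 1.** *Consider an instance of type (A) or (B) with integer bounds. Suppose that we are given a path $M$, an integer $R\ge\max\{1,D(M)\}$, and a fixed integer $q\ge8$. Then a path of regret at most $OPT+48kR/q$ can be found in time polynomial in the size of $G$, the largest bound, and $R$.*

**Proof of Theorem 1.** Let $0<\varepsilon\le1$ and $n=|V|$. The algorithm of Kasperski (2008) gives a path $M$ with $\Delta=D(M)\le2k\,OPT$. We may assume $\Delta>0$.

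First shrink each interval wider than $4\Delta$ to width $4\Delta$. Keep its upper bound if the arc is in $M$, and its lower bound otherwise. No regret increases. By (3), a path whose new regret is at most $2\Delta$ agrees with $M$ on all modified arcs. By (1), its regret is unchanged.

Next, in each box $j$, pass to reduced costs with respect to the $\ell^j$-distances from $s$. This preserves regrets and nonnegativity, and now $\hat F\le4n\Delta$ in every scenario. Replace each interval whose lower bound exceeds $(4n+3)\Delta$ by that single number. Such an arc is on no shortest path in its box, and any path using it has regret at least $3\Delta$ both before and after the change. So the paths of regret at most $2\Delta$, and their regrets, are still the original ones.

Let $\delta=1/\lceil8k/\varepsilon\rceil$. Round all bounds down to multiples of $\delta\Delta/n$, which changes each regret by at most $\delta\Delta$. In this unit the bounds are integers of size $O(n^2/\delta)$, and $D(M)\le R:=n/\delta+n$. Apply Proposition 1 with $q=48k/\delta$. Before rounding, the resulting path has regret at most
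$$OPT+4\delta\Delta\le(1+\varepsilon)OPT\le2\Delta,$$
so the same bound holds in the original instance. $\square$

Sections 3.2–3.6 prove Proposition 1. Let $U$ be one plus the sum of all upper bounds. We replace every arc by a chain of arcs. In case (B) each chain has length $U$. In case (A) we number the nodes topologically, and an arc from node $i$ to node $i'$ gets a chain of length $U(i'-i)$. The graph is then layered.

In box $j$, the first $\ell^j_e$ arcs of the chain of $e$ get the interval $[1,1]$, the next $w^j_e$ get $[0,1]$, and the rest get $[0,0]$. Regrets do not change. From now on $G$ is the subdivided graph, and
$$\eta=1/q,\qquad N=\max\{|V|,|E|,kR,q\}.$$

### 3.2 Plans and the algorithm

The algorithm builds a path together with a proof that nature's best alternative to it is expensive.

For $S\subseteq V$, let $G_S$ be $G$ without the arcs entering $S$. The *boundary* $\partial A\in\mathbb Z^V$ of an arc set $A$ is its in-degree vector minus its out-degree vector. A *state* is a tuple $(\lambda^1,\dots,\lambda^k,z)$, where $\lambda^j$ assigns rational *labels* to the nodes of a set $S^j$, and $z\in\mathbb Z^V$.

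A *step* from this state to a state $(\lambda'^1,\dots,\lambda'^k,z')$ is a pair $(A,B)$ of arc sets with $\partial A=z'-z$ such that, for every $j$, we have $s\in S^j$ and

$$\lambda'^j(v)\le\lambda^j(a)+\mathbf c^j_B(Q)\tag{4}$$

whenever $\lambda'^j(v)$ is defined, $a\in S^j$, and $Q$ is a possibly trivial path from $a$ to $v$ in $G_{S^j}$. The *price* of the step in box $j$ is $u^j(A)+w^j(B\setminus A)$.

A *plan* is a sequence of consecutive steps. It starts from the state with $S^j=\{s\}$ and $\lambda^j(s)=0$ for all $j$, and $z=0$. It ends in a *final* state, in which $t$ is labelled in every box and $z$ is the boundary of a path from $s$ to $t$. Its *value* is the maximum over $j$ of the total price in box $j$ minus the final label $\lambda^j(t)$.

**Lemma 1.** *The union of the sets $A$ of a plan contains a path $Y\in\Phi$. For every such path, $D(Y)$ is at most the value of the plan.*

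**Proof.** The sets $A$ add up to a flow of value 1 from $s$ to $t$, so $Y$ exists. Let $A^*$ and $B^*$ be the unions of the sets $A$ and $B$. Fix $j$ and omit it.

By induction, every label is at most the $\mathbf c_{B^*}$-distance of its node from $s$. Indeed, take a shortest path to $v$ and apply (4) to the part that starts at its last node in $S$. Hence
$$\hat F(\mathbf c_Y)\ge\hat F(\mathbf c_{B^*})-w(B^*\setminus Y)\ge\lambda(t)-w(B^*\setminus Y).$$
Since $u\ge w$, the total price is at least
$$u(A^*)+w(B^*\setminus A^*)\ge u(Y)+w(B^*\setminus Y).$$
The claim follows from (1). $\square$

Sections 3.5 and 3.6 specify a binary format for states, which can be decoded in polynomial time from the instance, $M$ and $q$. They also specify a constant $K=O(k^2q^4)$. A state is *short* if it has a code of at most $K\log N$ bits. A set $B$ is *simple* if it consists of at most $q+1$ subpaths of $M$ and at most $q+1$ further arcs.

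A plan is *compact* if its states are short, its sets $B$ are simple, and its total prices are at most $2N$. In case (A) we also require every set $A$ to be a path or empty.

**Figure 1.** The algorithm of Proposition 1

> **ALGORITHM SWEEP**
>
> **Require:** A subdivided instance of type (A) or (B), and $M$, $R$, $q$
>
> **Ensure:** A path $Y\in\Phi$
>
> 1: List all short states and all simple sets.
>
> 2: For each pair of listed states and each simple $B$, test the conditions on the labels in the definition of a step.
>
> 3: If they hold, consider the sets $A$ with $\partial A=z'-z$. In case (A), find one path, possibly empty, for each attainable price vector. In case (B), find one set of least price.
>
> 4: Using these steps, find all reachable pairs consisting of a state and a total price vector in $\{0,\dots,2N\}^k$.
>
> 5: Among the pairs with a final state, choose one of least value. Output a path given by Lemma 1.

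Line 2 needs only shortest path computations. The price is $w^j(B)$ plus a sum of terms 0 or 1 over the arcs of $A$. So line 3 is a dynamic program over nodes and price vectors in case (A), and a minimum cost flow problem with unit capacities in case (B). The running time is polynomial for fixed $k$ and $q$, and $D(Y)$ is at most the value of any compact plan.

It remains to construct a compact plan of value at most $OPT+48kR/q$. This construction may use an optimal path, since the algorithm does not carry it out.

### 3.3 Heights and times

Fix an optimal path $X$ and let $L^j=\hat F(\mathbf c^j_X)$. Since $u^j(M)-u^j(X)\le d^j(M,X)\le R$, we have

$$u^j(X)-L^j\le OPT\le R,\qquad u^j(M)-L^j\le2R.\tag{5}$$

There is a function $\pi^j:V\to\{0,\dots,L^j\}$ with $\pi^j(s)=0$, $\pi^j(t)=L^j$ and

$$-1\le\pi^j(y)-\pi^j(x)\le\mathbf c^j_X(e)\qquad\text{for every arc }e=(x,y).\tag{6}$$

On the original nodes, take the $\mathbf c^j_X$-distance from $s$, truncated at $L^j$. Along a chain, either increase the value by 1 on suitably many arcs of cost 1, or decrease it by 1 on suitably many arcs. The latter is possible because $U\ge L^j$.

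The *height* $h(v)$ is the layer number of $v$ in case (A), and $\pi^1(v)$ in case (B). Put $H=h(t)$. In both cases:

- (H1) $0=h(s)\le h(v)\le H$, and $h$ changes by at most 1 along an arc.
- (H2) If the ends of a path have equal heights, then they have equal values of every $\pi^j$.
- (H3) If $h$ decreases along an arc, then so does every $\pi^j$.

An arc *rises at* $\theta$ if it goes from height $\theta-1$ to height $\theta$. It *falls at* $\theta$ if it goes the opposite way. By (H3), (5) and (6), $X$ has at most $R$ falling arcs and $M$ has at most $2R$. At each $\theta\in\{1,\dots,H\}$, a path in $\Phi$ has exactly one more rising arc than falling arcs.

Let $Q$ be a path from $x$ to $y$, and let $h(x)\le\alpha<\beta\le h(y)$. The *core* $Q[\alpha,\beta]$ is the subpath that ends at the first node of height $\beta$ and starts at the last preceding node of height $\alpha$. All its nodes except the first have heights in $(\alpha,\beta]$.

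**Lemma 2.** *If $h(x)=\alpha_0<\dots<\alpha_m=h(y)$, then the cores $Q[\alpha_{r-1},\alpha_r]$ are arc-disjoint, and the increments of $\pi^j$ along them add up to $\pi^j(y)-\pi^j(x)$.*

**Proof.** The cores occur in order along $Q$. Each remaining piece has ends of equal height, so (H2) applies. $\square$

The *level* of an arc $(x,y)$ is $h(x)+1$. An arc is *changed* if it belongs to $X\triangle M$ and has the interval $[0,1]$ in some box. By (3), at most $2kR$ arcs are changed. Process them in any order, giving each as its *slot* the least unused integer that is at least its level. The level of every changed arc is then a slot.

Let $J$ be the set of all $\theta\in\{1,\dots,H\}$ that are slots or at which an arc of $M$ falls. Write $J=\{\theta_1<\dots<\theta_W\}$, so that $W\le4kR$. Put $\theta_0=0$ and $\theta_{W+1}=H+1$. We call the indices $0,\dots,W+1$ *times*. The time of a node is
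$$\tau(v)=\min\{i:h(v)\le\theta_i\}.$$
It changes by at most 1 along an arc.

### 3.4 Recorded paths

In this subsection and the next we fix a box $j$ and omit the superscript. The *gain* of a path $P$ from $x$ to $y$ is $\pi(y)-\pi(x)-\ell(P)$. The *body* of $P$ is the sequence of its nodes other than $x$. As an exception, the body of $M$ contains all nodes of $M$.

Take the least power of two $2^d\ge\max\{1,W\}$. A *window* is $\{1,\dots,2^d\}$ or any interval obtained from it by repeated halving. A path is *deficient* for a window $\omega$ if all nodes of its body have times in $\omega$ and its gain exceeds $\eta|\omega|$.

Fix a deterministic shortest path algorithm, and call the $\ell$-shortest paths that it finds in $G_S$ *canonical*. Suppose that $G_S$ contains a deficient path from $x$ to $y$. Then $h(x)<h(y)$, and all heights in $(h(x),h(y)]$ occur in its body. If $Q$ is the canonical path from $x$ to $y$, Lemma 2 shows that $Q[h(x),h(y)]$ is deficient too. Given $S$, this subpath is specified by four nodes.

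Process the windows from larger to smaller. For a window $\omega$, start with the set $S$ consisting of the body of $M$ and the bodies of the paths recorded for windows strictly containing $\omega$. While $G_S$ has a deficient path, *record* a deficient subpath of a canonical path and add its body to $S$. Let $S_\omega$ be the final set. Then

$$G_{S_\omega}\text{ contains no path deficient for }\omega.\tag{7}$$

The bodies of $M$ and of all recorded paths are pairwise disjoint. For nested or equal windows this follows from the definition of $G_S$. For disjoint windows the nodes have different times. In particular, all these paths are arc-disjoint.

If $v$ lies on a recorded path $P$, let $o_P(v)$ be the $\ell$-length of $P$ up to $v$. For $P=M$ use the $u$-length instead. Define
$$\psi(v)=\pi(v)-8\eta\tau(v),\qquad g_P(v)=\psi(v)-o_P(v).$$
These numbers are multiples of $\eta$. For a segment $I$ of $P$, let $\operatorname{var}(I)$ be the total variation of $g_P$ along $I$ plus that of $\tau$. A single arc contributes at most 4.

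**Lemma 3.** *Let $\omega_P$ be the window for which $P$ was recorded. Then $\sum_P|\omega_P|\le2qkR$. The sum of $\operatorname{var}(P)$ over $M$ and all recorded paths is $O(qkR)$.*

**Proof.** Let a recorded path $P$ contain $m_P$ changed arcs, so that $\sum_Pm_P\le2kR$. By (6), $\pi-o_P$ can increase only on an arc of $X$ with interval $[0,1]$, and then by 1. Such an arc is changed, because it is not in $M$. Hence $\eta|\omega_P|<m_P$, which gives the first claim.

Since the gain is positive, the total decrease of $\pi-o_P$ is also at most $m_P$. By (H3), $P$ has at most $m_P$ falling arcs. The variation of $\tau$ is therefore at most $|\omega_P|+2m_P$. As $8\eta\le1$, we obtain $\operatorname{var}(P)\le6m_P+2|\omega_P|$.

Along $M$, the function $\pi-o_M$ is nonincreasing and drops by at most $2R$. The variation of $\tau$ is at most $W+1+4R$. $\square$

### 3.5 Labels with short codes

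A window $\omega$, and every path recorded for it, is *alive* at time $i$ if
$$\min\omega\le i<\min\omega+3|\omega|.$$
Every window containing an alive window is alive. The path $M$ is always alive. For $1\le i\le W$, let $S_i$ be the set of nodes $v$ with $\tau(v)\le i$ in the bodies of the paths alive at time $i$.

**Lemma 4.** *There are functions $\mu_i:S_i\to\eta\mathbb Z$, for $1\le i\le W$, with the following properties.*

*(a) $\psi(v)-4\eta(i-\tau(v))\le\mu_i(v)\le\psi(v)$ for all $v\in S_i$.*

*(b) If $1\le i<i'\le W$, $v\in S_{i'}$ and $\tau(v)\le i$, then $v\in S_i$ and $\mu_{i'}(v)\le\mu_i(v)$.*

*(c) The pairs $(S_i,\mu_i)$ have codes of total length $O(kq^3R\log N)$. Each code can be decoded on its own, in polynomial time, from the instance, $M$ and $q$.*

**Proof.** Halve the body of each path $P$ recursively, down to single nodes. This gives a binary tree of segments of depth $O(\log N)$. At time $i$, the *age* of a segment $I$ is $a(I)=i-\min_I\tau$. Call $I$ *future* if $a(I)<0$, and *ripe* if $a(I)\ge q\operatorname{var}(I)$. A single node is either future or ripe. All nodes of a ripe segment have time at most $i$.

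For each alive path, start at the root and split every segment that is neither future nor ripe. The ripe leaves of the resulting trees partition $S_i$. For a ripe leaf $I$ of $P$, let $p$ be the largest power of two not exceeding $1+a(I)$. Let $y$ be $\min_Ig_P$ rounded down to a multiple of $\eta p$. Set
$$\mu_i(v)=o_P(v)+y\qquad(v\in I).$$

(a) We have
$$0\le\psi(v)-\mu_i(v)\le\operatorname{var}(I)+\eta(p-1)\le2\eta\,a(I).$$
Moreover, $i-\tau(v)\ge a(I)-\operatorname{var}(I)\ge a(I)/2$.

(b) If $v$ is in the body of a recorded path $P$, then $\min\omega_P\le\tau(v)\le i$. Since $P$ is alive at time $i'$, it is alive at time $i$. A ripe segment stays ripe, so the leaf containing $v$ can only grow. Hence $\min_Ig_P$ does not increase, $p$ does not decrease, and $y$ does not increase.

(c) The code first lists the alive recorded paths in the order in which they were recorded. Each is given by its window and four nodes. Windows containing an alive window are alive, so the decoder can recompute the relevant sets $S$ and recover the paths. By Lemma 3, the lifetimes of all paths, including $M$, add up to $O(qkR)$. This part therefore takes $O(qkR\log N)$ bits over all times.

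Next the code gives the shape of each tree and the type of each leaf, using $O(1)$ bits per tree node. A segment $I$ is split only when $0\le a(I)<q\operatorname{var}(I)$. Since $q\operatorname{var}(I)$ is an integer, this happens at no more than $q\operatorname{var}(I)$ times. Segments at the same depth are disjoint. By Lemma 3, the number of tree nodes over all times is $O(q^2kR\log N)$.

It remains to give the pairs $(p,y)$. For the first leaf in each run of consecutive ripe leaves, write the pair explicitly with $O(\log N)$ bits. A run starts either at the beginning of a body or after an arc on which $\tau$ drops from $i+1$ to $i$. Thus there are $O(qkR)$ runs over all times.

For adjacent ripe leaves $I$ and $I'$ we have
$$|a(I)-a(I')|\le\operatorname{var}(I)+\operatorname{var}(I')+1\le\tfrac18\bigl(a(I)+a(I')\bigr)+1.$$
So $1+a(I)$ and $1+a(I')$ are within a factor of 3, and $p'/p\in[1/4,4]$. Also,
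$$|y-y'|\le\operatorname{var}(I)+\operatorname{var}(I')+4+\eta(p+p')\le3\eta(p+p')+4,$$
and $y-y'$ is a multiple of $\eta\min\{p,p'\}$. Given $(p,y)$, there are thus only $O(q)$ possibilities for $(p',y')$. Each further leaf needs $O(\log q)$ bits, and (c) follows. $\square$

### 3.6 A compact plan

Apply Lemma 4 to every box. Over all times, the codes have total length at most $Ck^2q^3R\log N$ for an absolute constant $C$. Call a time $i\in\{1,\dots,W\}$ *bad* if either

- its $k$ codes together have more than $Ck^2q^4\log N$ bits, or
- $X\cup M$ has more than $q$ arcs falling at $\theta_i$.

The number $b$ of bad times is at most $R/q+3R/q=4R/q$. All other times, including $0$ and $W+1$, are *good*. Let $b(i)$ be the number of bad times smaller than $i$.

In every box put $S_0=\{s\}$, $\mu_0(s)=0$, $S_{W+1}=\{t\}$ and $\mu_{W+1}(t)=\psi(t)$. Let $X_i$ be the set of arcs of $X$ of level at most $\theta_i$. The state at a good time $i$ has
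$$\lambda^j_i=\mu^j_i-b(i),\qquad z_i=\partial X_i.$$

We have $X_0=\emptyset$ and $X_{W+1}=X$. At any other good time, each maximal subpath of $X_i$ ends with an arc rising at $\theta_i$, so there are at most $q+1$ of them. We encode the state by the codes from Lemma 4, the number $b(i)$, and the ends of these subpaths. The first and last states are written explicitly. All these states are short for a suitable $K=O(k^2q^4)$.

Let $i<i'$ be consecutive good times. Let $\gamma$ be the largest integer in $(\theta_i,\theta_{i'})\setminus J$, or $\gamma=\theta_i$ if there is none. Put $A=X_{i'}\setminus X_i$ and
$$B=\{e\in M:\text{the level of }e\text{ is in }(\theta_i,\gamma]\}\cup\{e\in X:e\text{ rises at }\theta_{i'}\}.$$

In case (A), the set $A$ is a path or is empty. Each maximal subpath in the first part of $B$ ends with an arc that falls at $\theta_i$ or rises at $\gamma$. If this part is nonempty, then $\gamma\notin J$, so $M$ rises at $\gamma$ only once. Since $i$ and $i'$ are good, $B$ is simple.

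The arcs of $B\setminus A$ lie in $M\setminus X$ and have levels in $(\theta_i,\gamma]$. If there are any, then $\gamma$ is not a slot, so the changed ones among them have their slots in $(\theta_i,\gamma)$. Hence

$$w^j(B\setminus A)\le i'-i-1=b(i')-b(i).\tag{8}$$

**Lemma 5.** *The pair $(A,B)$ is a step from the state at time $i$ to the state at time $i'$.*

**Proof.** Fix a box and a node $v\in S_{i'}$. We verify (4).

Suppose first that $\tau(v)\le i$. If $i=0$, then $\pi(v)=0$ by (H2). The new label is then nonpositive, and (4) holds. If $i\ge1$, then $v\in S_i$ and $\mu_{i'}(v)\le\mu_i(v)$. For $i'\le W$ this is Lemma 4(b). For $i'=W+1$ we have $v=t$ and $\tau(t)=i=W$, so it follows from Lemma 4(a). No arc of $G_{S_i}$ enters $v$, and (4) holds again.

Now let $\tau(v)>i$, and let $Q$ be a path in $G_{S_i}$ from $a\in S_i$ to $v$. Then $h(a)\le\theta_i<h(v)\le\theta_{i'}$. We partition $(h(a),h(v)]$ into intervals. For each resulting core of $Q$, we bound the *excess* of its $\pi$-increment over its $\mathbf c_B$-cost.

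Above $\theta_i$ use intervals of length 1. Each core is one arc $e$ rising at some $\theta$. By (6), its excess is at most 1, and is positive only if $e\in X\setminus B$ and $e$ has the interval $[0,1]$. This cannot happen for $\theta=\theta_{i'}$. Nor can it happen for $\theta\notin J$: in that case $e$ is not changed, so $e\in M$, and $\theta\le\gamma$ gives $e\in B$. The total excess above $\theta_i$ is therefore at most $i'-i-1$.

The heights in $(h(a),\theta_i]$ correspond to times $r$ with $\max\{1,\tau(a)\}\le r\le i$. Group these times by the value $f=\lfloor\log(i-r+1)\rfloor$. A group has at most $2^f$ consecutive times. Split it into at most two parts, each contained in a window $\omega$ of size $2^f$. These windows are alive at time $i$, since $0\le i-r<2^{f+1}$.

Consider the core corresponding to one such part. The nodes of its body have times in $\omega$ that are at most $i$, and they lie outside $S_i$. All paths contributing to $S_\omega$ are alive, so these nodes also lie outside $S_\omega$. By (7) and $\mathbf c_B\ge\ell$, the excess is at most $\eta2^f$. Summing over all parts gives at most $4\eta(i-\tau(a)+1)$.

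Costs are nonnegative, so Lemma 2 yields
$$\mathbf c_B(Q)\ge\pi(v)-\pi(a)-4\eta(i-\tau(a)+1)-(i'-i-1).$$
The bounds of Lemma 4(a) also hold for $\mu_0$, and the upper bound holds for $\mu_{W+1}$. Using $\tau(v)\ge i+1$, we obtain
$$\mu_i(a)+\mathbf c_B(Q)\ge\pi(v)-8\eta(i+1)-(i'-i-1)\ge\mu_{i'}(v)-(i'-i-1).$$
Subtracting $b(i)$ gives (4). $\square$

**Proof of Proposition 1.** The states at the good times form a plan. By (8), its total price in box $j$ is at most $u^j(X)+b\le2N$, so the plan is compact. The final label of $t$ is at least $L^j-8\eta(W+1)-b$. By (5), the value is at most
$$OPT+8\eta(W+1)+2b\le OPT+48kR/q.\qquad\square$$

### 3.7 General graphs with several boxes

**Proof of Theorem 2.** Apply Theorem 1(B) to each box separately. This gives paths $Y_j$ with $D^j(Y_j)\le(1+\varepsilon/2)OPT$. Let $\mathbf a^j=\mathbf c^j_{E\setminus Y_j}$, which belongs to box $j$.

The minmax regret for the deterministic scenarios $\mathbf a^1,\dots,\mathbf a^k$ is at most $OPT$. The FPTAS of Aissi et al. (2007) for a fixed number of scenarios therefore finds $Y$ with $D(Y,\mathbf a^j)\le(1+\varepsilon/2)OPT$ for all $j$. Since
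$$d^j(Y,Y_j)=\mathbf a^j(Y)-\mathbf a^j(Y_j)\le D(Y,\mathbf a^j),$$
inequality (2) gives $D^j(Y)\le(2+\varepsilon)OPT$ for every $j$. $\square$

## 4. Hardness with two interval scenarios

We first show that constraint satisfaction remains hard to approximate when constraints read their variables through a bounded number of increasing maps. We then place the variables in one box and the constraints in the other. Auxiliary symbols from Section 3 are reused with new meanings.

### 4.1 Monotone constraint systems

A *$(c,m)$-system* $\Psi$ consists of:

- a linearly ordered set of variables with values in $\{0,1\}^m$;
- a nonempty linearly ordered set of constraints;
- partial strictly increasing maps $\varphi_1,\dots,\varphi_c$ from constraints to variables.

Each constraint $C$ is a Boolean circuit of size at most $m$ that reads those variables $\varphi_h(C)$ which are defined. It reads at least one variable. Unused variables are always deleted, so a system with $M$ constraints has at most $cM$ variables. Each variable occurs at most $c$ times. Let $\operatorname{unsat}(\Psi)$ be the least fraction of constraints violated by an assignment.

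We use two published results.

**Fact 1** (Bourgain and Yehudayoff 2013). *There are constants $d_0$ and $\varepsilon_0>0$ with the following property. For every $n$ one can construct, in time polynomial in $n$, a family of $d_0$ partial strictly increasing maps from $\{1,\dots,n\}$ to itself, such that every set of $a\le n/2$ points has at least $(1+\varepsilon_0)a$ distinct images under the family.*

For bounded $n$ one may simply take all shifts. We call these maps *expander maps*. Suppose that the points are given values. Each value class other than a largest one has at most $n/2$ points. Hence the number of points outside a largest class is at most $1/\varepsilon_0$ times the number of pairs $(x,\varphi(x))$ with unequal values.

**Fact 2** (assignment testers; Ben-Sasson et al. 2006, Dinur 2007). *For every $\delta>0$ there are constants $q_0$ and $\gamma_0>0$ and a polynomial time algorithm that turns a Boolean circuit into a nonempty list of tests. Each test reads $q_0$ bits, chosen among the input bits and new auxiliary bits. Every accepted input extends to an assignment passing all tests. If an input differs from every accepted input in at least a $\delta$ fraction of the positions, or if no input is accepted, then every extension fails at least a $\gamma_0$ fraction of the tests.*

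**Lemma 6.** *For every $c$ there are constants $c'$ and $\gamma>0$ with the following property. A $(c,m)$-system $\Psi$ with $M$ constraints and $m\ge4$ can be transformed into a $(c',m')$-system $\Psi'$ that is satisfiable if $\Psi$ is, and has $\operatorname{unsat}(\Psi')\ge\gamma\operatorname{unsat}(\Psi)$. This can be done in either of two ways:*

*(i) with $m'=(\log m)^{O(1)}$, in time $(Mm)^{O(1)}$;*

*(ii) with $m'=O(1)$, in time $M^{O(1)}2^{m^{O(1)}}$.*

**Proof.** *Tests on bits.* Take a polynomial time constructible binary linear code for $m$-bit strings with constant relative distance $\delta_0>0$ (e.g. Justesen 1972). Give every variable a *block* of bits, intended to hold the codeword of its value. For each constraint, form the circuit that accepts exactly the encodings of satisfying values. Apply Fact 2 with $\delta=\delta_0/(2c)$, and let the auxiliary bits form the block of that constraint.

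Pad all blocks to a common length $n=m^{O(1)}$, with $n\ge16$. Repeat the lists of tests cyclically so that all have the length $T$ of the longest one.

Given any contents of the blocks, decode each variable to a nearest codeword. Every other codeword is at relative distance at least $\delta_0/2$ from the block. So each constraint violated by the decoded values fails at least $\gamma_0T/2$ of its tests. Thus every assignment of the bits fails at least

$$\tfrac12\gamma_0\,TM\operatorname{unsat}(\Psi)\tag{9}$$

tests.

*Polynomials.* Choose positive integers $r$ and $d$ with $\binom{d+r-1}{r-1}\ge n$, and a prime $p$ with $2d<p\le4d$. Identify the $n$ bit positions with distinct vectors $a\in\mathbb Z_{\ge0}^r$ of coordinate sum $d$. Over $\mathbb F_p$, the polynomial
$$\prod_{i=1}^r\ \prod_{e=0}^{a_i-1}\bigl(d\,y_i-e(y_1+\dots+y_r)\bigr)$$
is homogeneous of degree $d$. Among these vectors it is nonzero exactly at $a$. The contents of a block $\beta$ can therefore be written as the values $f_\beta(a)$ of a homogeneous polynomial of degree $d$, possibly zero. For every $x$, the coefficient of $\xi^d$ in $f_\beta(x+\xi a)$ is the bit $f_\beta(a)$.

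Let
$$\mathcal B=\{0,\dots,rp-1\}^r,\qquad\mathcal B'=\{0,\dots,(r+1)p-1\}^r.$$
Then $|\mathcal B'|\le3|\mathcal B|$. Identify $\mathbb F_p$ with $\{0,\dots,p-1\}$, and let $\langle\cdot\rangle$ denote coordinatewise reduction modulo $p$. For $x\in\mathcal B$, the integer vector $x+\langle\xi a\rangle$ lies in $\mathcal B'$.

*The new system.* For each test number $\sigma\in\{1,\dots,T\}$ and each $\xi\in\mathbb F_p$, introduce the following variables:

- $Y(\beta,\sigma,\xi,y)\in\mathbb F_p$, for each block $\beta$ and each $y\in\mathcal B'$;
- $Z(C,\sigma,\xi,x)$, for each constraint $C$ and each $x\in\mathcal B$, whose value is a list of $q_0$ univariate polynomials of degree at most $d$.

Field elements are represented by bit strings read modulo $p$. There are three types of constraints.

1. $Y(\beta,\sigma,\xi,y)=Y(\beta,\sigma',\xi',y)$, for each expander map on the lexicographically ordered set $\{1,\dots,T\}\times\mathbb F_p$ that sends $(\sigma,\xi)$ to $(\sigma',\xi')$.
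2. $Z(C,\sigma,\xi,x)=Z(C,\sigma,\xi',x)$, for each expander map on $\mathbb F_p$ that sends $\xi$ to $\xi'$.
3. One constraint for each $(C,\sigma,\xi,x)$. Suppose that the $h$-th bit read by test $\sigma$ of $C$ is position $a^h$ of block $\beta_h$, and write $Z(C,\sigma,\xi,x)=(z_1,\dots,z_{q_0})$. The coefficients of degree $d$ must be bits that pass the test, and
$$z_h(\xi)=Y(\beta_h,\sigma,\xi,x+\langle\xi a^h\rangle)\qquad(h=1,\dots,q_0).$$

If $\Psi$ is satisfiable, then so is $\Psi'$. Fill the blocks so that all tests pass, give $Y(\beta,\sigma,\xi,y)$ the value $f_\beta(y)$, and let $z_h$ be the polynomial $\xi\mapsto f_{\beta_h}(x+\xi a^h)$.

*Monotonicity.* List first the variables $Y$ of variable blocks, then those of constraint blocks, and then the variables $Z$. Order each group lexicographically, using the orders of $\Psi$ in the first coordinate. Group the new constraints by type, expander map and kind of block, and order each group lexicographically as well. The number of groups is bounded.

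Each group of type 1 or 2 reads its variables through two increasing maps. The constraints of type 3 read $Z$ through an increasing map. For each $h$, divide them into $c+1$ classes according to whether $\beta_h$ is the block of $C,\varphi_1(C),\dots,$ or $\varphi_c(C)$. On each class the map
$$(C,\sigma,\xi,x)\mapsto(\beta_h,\sigma,\xi,x+\langle\xi a^h\rangle)$$
is strictly increasing. Indeed, $\beta_h$ is a strictly increasing function of $C$. For fixed $(C,\sigma,\xi)$ the last coordinate is translated by a fixed integer vector, which preserves lexicographic order. So $c'=O(q_0c+d_0)$ maps suffice.

*Soundness.* Let an assignment violate $\nu$ constraints of $\Psi'$. For each $(\beta,y)$, replace all values $Y(\beta,\cdot,\cdot,y)$ by a most frequent one, denoted $\bar Y(\beta,y)$. Do the same with $Z(C,\sigma,\cdot,x)$ for each $(C,\sigma,x)$. By Fact 1, at most $\nu/\varepsilon_0$ variables change. The new assignment violates at most $\nu'=(1+c'/\varepsilon_0)\nu$ constraints. Fix $x\in\mathcal B$ for which at most $\nu'/|\mathcal B|$ constraints of type 3 are violated.

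For a position $a$ of a block $\beta$, consider the function $\xi\mapsto\bar Y(\beta,x+\langle\xi a\rangle)$. Since $p>2d$, at most one polynomial of degree at most $d$ agrees with it at more than $3p/4$ points. If this polynomial exists and its coefficient of degree $d$ is a bit, put that bit in position $a$. Otherwise put 0 there.

Suppose that, for some $C$ and $\sigma$, fewer than $p/4$ of the constraints $(C,\sigma,\xi,x)$ are violated. Then the $z_h$ are exactly the polynomials used in this decoding, and test $\sigma$ of $C$ passes. By (9),
$$\nu'\ge\tfrac18\gamma_0\,TMp\,|\mathcal B|\operatorname{unsat}(\Psi).$$
The system $\Psi'$ has $O(cTMp|\mathcal B|)$ constraints, which gives the required constant $\gamma$.

*Parameters.* The new values and circuits have size polynomial in $p$. The construction takes time polynomial in $M$, $m$ and $|\mathcal B'|$. For (i), take $r=1+\lceil\log n/\log\log n\rceil$ and $d=(r-1)\lceil\log n\rceil$. Then $\binom{d+r-1}{r-1}\ge(\log n)^{r-1}\ge n$ and $|\mathcal B'|=(\log n)^{O(r)}=n^{O(1)}$. For (ii), take $r=n$, $d=1$ and $p=3$. $\square$

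**Proposition 2.** *There are constants $c$ and $\gamma\in(0,1)$ for which the following problem is NP-hard. Given a system $\Psi$ with Boolean variables and $c$ increasing maps, distinguish the case in which $\Psi$ is satisfiable from the case $\operatorname{unsat}(\Psi)\ge\gamma$.*

**Proof.** An instance of circuit satisfiability of size $m$ is a $(1,m)$-system with one variable and one constraint. Its value of $\operatorname{unsat}$ is 0 or 1. Apply Lemma 6(i) twice, which reduces the second parameter to $(\log\log m)^{O(1)}$. Then apply Lemma 6(ii). This takes polynomial time, since $2^{(\log\log m)^{O(1)}}=m^{O(1)}$. Finally split every variable into its bits, ordered lexicographically. This multiplies the number of maps by a constant. $\square$

### 4.2 The reduction

Let $\Psi$ be a system from Proposition 2 with $M$ constraints, and put $N=cM$. An *occurrence* is a pair $(h,C)$ for which $\varphi_h(C)$ is defined. Number the occurrences $l=1,\dots,r$ lexicographically, so that $r\le N$.

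Let $p_1(l)$ be the rank of the variable $\varphi_h(C)$, and let $p_2(l)$ be the rank of the constraint $C$. Put $p_j(0)=0$ and $p_j(r+1)=N$. Each sequence $p_j$ consists of at most $c$ nondecreasing runs. Hence

$$\sum_{l=0}^r|p_j(l+1)-p_j(l)|\le2cN\qquad(j=1,2).\tag{10}$$

For $j\in\{1,2\}$ and $1\le i\le N$, the *cell* $(j,i)$ contains the occurrences $l$ with $p_j(l)=i$. There are at most $c$ of them. A vector $x\in\{0,1\}^r$ gives each occurrence its own value. A cell $(1,i)$ is *correct* if its values are all equal. A cell $(2,i)$ is *correct* if its values satisfy constraint $i$. Empty cells are always correct. Let $e_j(x)$ be the number of incorrect cells $(j,i)$.

If $\Psi$ is satisfiable, some $x$ has $e_1(x)=e_2(x)=0$. For an arbitrary $x$, give each variable the value of its first occurrence. This violates at most $c\,e_1(x)+e_2(x)$ constraints. So if $\operatorname{unsat}(\Psi)\ge\gamma$, then every $x$ satisfies

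$$\max\{e_1(x),e_2(x)\}\ge\gamma'N,\qquad\gamma'=\frac{\gamma}{c(c+1)}.\tag{11}$$

The graph has three kinds of edges: *rails*, *gates* and *connectors*. In the directed version, each edge is oriented along the path in which it is introduced.

**Tracks.** For $j=1,2$, track $j$ has junction nodes $y^j_0=s,y^j_1,\dots,y^j_N=t$. For every assignment $b$ of bits to the occurrences of cell $(j,i)$, join $y^j_{i-1}$ to $y^j_i$ by a path with new inner nodes, called a *lane*. The lane alternates rails and gates, and it starts and ends with a rail. It has one gate for each occurrence $l$ in the cell, and this gate is marked $(l,1-b_l)$.

**Routes.** Introduce hub nodes $z_0=s,z_1,\dots,z_r=t$. For each occurrence $l$ and bit $a$, join $z_{l-1}$ to $z_l$ by a *route* through all gates marked $(l,a)$ in both tracks. The route alternates new connectors with these gates, and it starts and ends with a connector. The two routes of $l$ contain the same number of gates, which is between 2 and $2^c$.

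**Costs.** Put
$$\kappa_l=1+\sum_{j=1}^2\bigl(|p_j(l)-p_j(l-1)|+|p_j(l+1)-p_j(l)|\bigr).$$
The costs are given in Table 2, where a single number stands for a degenerate interval.

**Table 2.** The two interval scenarios

| Edge | Box $j$ | Box $3-j$ |
|---|---|---|
| gate of track $j$ | $[0,1]$ | $1$ |
| last rail of a lane of track $j$ whose assignment is correct | $1$ | $\Lambda$ |
| any other rail of track $j$ | $0$ | $\Lambda$ |
| connector on a route of $l$ | $\kappa_l$ | $\kappa_l$ |

The gates are node-disjoint, and each lies on exactly one route. So the paths in $\Phi$ without rails are exactly the paths $X_x$, for $x\in\{0,1\}^r$, where $X_x$ takes route $(l,x_l)$ for every $l$. All these paths have the same upper cost $A$, in both boxes. By (10), $A\le C_0N$ for a constant $C_0$ depending only on $c$. We set $\Lambda=2A+N$.

**Example 1.** A variable with two occurrences has the lanes $00$, $11$, $01$ and $10$. Suppose that $x$ gives both occurrences the value 0. Under $\mathbf c^1_{X_x}$ these lanes cost 1, 3, 1 and 1, so nature pays 1 to cross the cell. If $x$ gives the values 0 and 1, then lane $01$ is free. $\square$

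**Lemma 7.** *For every $x$ and $j$, we have $\hat F(\mathbf c^j_{X_x})=N-e_j(x)$, in both the directed and the undirected graph.*

**Proof.** Under $\mathbf c^j_{X_x}$, a lane $b$ of track $j$ costs the Hamming distance between $b$ and the restriction of $x$ to the cell, plus 1 if $b$ is correct. The cheapest lane of a cell therefore costs 1 if the cell is correct under $x$, and 0 otherwise. Following these lanes gives a path of cost $N-e_j(x)$.

For the lower bound we construct a potential. Let $\sigma_i$ be the number of correct cells among $(j,1),\dots,(j,i)$, with $\sigma_0=0$.

- The junction $y^j_i$ has potential $\sigma_i$.
- An inner node of a lane of cell $(j,i)$ has potential $\min\{\sigma_i,\sigma_{i-1}+f\}$, where $f$ is the cost of the lane up to that node.
- The hub $z_l$, for $0<l<r$, has potential $\sigma_{p_j(l)}$.
- In the other track, both ends of a gate marked $(l,a)$ have potential $\sigma_{p_j(l)}$, and the inner junctions have potential 0.

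We check that the potentials at the ends of every edge differ by at most its cost. This holds on track $j$, since every lane of cell $(j,i)$ costs at least $\sigma_i-\sigma_{i-1}$. On the other track, the difference is 0 on gates and at most $N\le\Lambda$ on rails.

Consider a connector on a route of $l$. One of its ends belongs to a gate, so its potential is in $[\sigma_{p_j(l)}-1,\sigma_{p_j(l)}]$. The potential of the other end lies in the same interval, or equals $\sigma_{p_j(l-1)}$ or $\sigma_{p_j(l+1)}$. The last possibility covers the node $t$. Since $|\sigma_i-\sigma_{i'}|\le|i-i'|$, the difference is at most $\kappa_l$.

Thus every path from $s$ to $t$ costs at least $\sigma_N=N-e_j(x)$. $\square$

**Proof of Theorem 3.** By (1) and Lemma 7,
$$D(X_x)=A-N+\max\{e_1(x),e_2(x)\}.$$
A path containing a rail costs at least $\Lambda$ in one of the boxes, while $\hat F\le A$ in every scenario. Its regret is at least $A+N$.

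If $\Psi$ is satisfiable, then $OPT=A-N$. If $\operatorname{unsat}(\Psi)\ge\gamma$, then (11) gives $OPT\ge A-N+\gamma'N$. We have $A\le C_0N$, and the regret of a given path is computable in polynomial time. An approximation within $\rho=1+\gamma'/(2C_0)$ would therefore distinguish the two cases, which is NP-hard by Proposition 2.

All bounds are integers of size $O(N)$, and all widths are 0 or 1. For $k>2$, repeat one of the boxes. $\square$

## 5. Conclusions

For shortest paths, a fixed number of deterministic scenarios admits an approximation scheme, and so does a single interval scenario. We have shown that a fixed number of interval scenarios still admits one in acyclic networks. In general networks, two interval scenarios already exclude a scheme unless P = NP, although the ratio $2k$ can be replaced by $2+\varepsilon$ for every fixed $k$.

These results concern computational complexity rather than practical computation. The degree of the polynomial running time is large, and the constant $\rho$ is very close to 1. We have not determined the best possible ratio between $\rho$ and 2. Our hard instances are not planar in general, and we leave open whether planar networks with two interval scenarios admit an approximation scheme.

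## References

Aissi, H., Bazgan, C. and Vanderpooten, D. (2007). Approximation of Min-max and Min-max Regret Versions of Some Combinatorial Optimization Problems. *European Journal of Operational Research*, 179(2), 281–290.

Aissi, H., Bazgan, C. and Vanderpooten, D. (2009). Min-max and Min-max Regret Versions of Combinatorial Optimization Problems: A Survey. *European Journal of Operational Research*, 197(2), 427–438.

Arora, S., Lund, C., Motwani, R., Sudan, M. and Szegedy, M. (1998). Proof Verification and the Hardness of Approximation Problems. *Journal of the ACM*, 45(3), 501–555.

Averbakh, I. and Lebedev, V. (2004). Interval Data Minmax Regret Network Optimization Problems. *Discrete Applied Mathematics*, 138(3), 289–301.

Ben-Sasson, E., Goldreich, O., Harsha, P., Sudan, M. and Vadhan, S. (2006). Robust PCPs of Proximity, Shorter PCPs, and Applications to Coding. *SIAM Journal on Computing*, 36(4), 889–974.

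Bourgain, J. and Yehudayoff, A. (2013). Expansion in $SL_2(\mathbb R)$ and Monotone Expanders. *Geometric and Functional Analysis*, 23(1), 1–41.

Datar, M., Gionis, A., Indyk, P. and Motwani, R. (2002). Maintaining Stream Statistics over Sliding Windows. *SIAM Journal on Computing*, 31(6), 1794–1813.

Dinur, I. (2007). The PCP Theorem by Gap Amplification. *Journal of the ACM*, 54(3), Article 12.

Dinur, I. and Reingold, O. (2006). Assignment Testers: Towards a Combinatorial Proof of the PCP Theorem. *SIAM Journal on Computing*, 36(4), 975–1024.

Dvir, Z. and Wigderson, A. (2010). Monotone Expanders: Constructions and Applications. *Theory of Computing*, 6, 291–308.

Justesen, J. (1972). A Class of Constructive Asymptotically Good Algebraic Codes. *IEEE Transactions on Information Theory*, 18(5), 652–656.

Kasperski, A. (2008). Making Robust Decisions in Discrete Optimization Problems as a Game against Nature. *AUCO Czech Economic Review*, 2(3), 237–250.

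Kasperski, A. and Zieliński, P. (2006). An Approximation Algorithm for Interval Data Minmax Regret Combinatorial Optimization Problems. *Information Processing Letters*, 97(5), 177–180.

Kasperski, A. and Zieliński, P. (2007). On the Existence of an FPTAS for Minmax Regret Combinatorial Optimization Problems with Interval Data. *Operations Research Letters*, 35(4), 525–532.

Kasperski, A. and Zieliński, P. (2009). On the Approximability of Minmax (Regret) Network Optimization Problems. *Information Processing Letters*, 109(5), 262–266.

Kasperski, A. and Zieliński, P. (2026). Inapproximability of Minmax Regret Optimization Problems with Interval Costs. arXiv:2612.24935.

Kouvelis, P. and Yu, G. (1997). *Robust Discrete Optimization and Its Applications*. Boston, Kluwer Academic Publishers.

Papadimitriou, C. H. and Yannakakis, M. (1991). Optimization, Approximation, and Complexity Classes. *Journal of Computer and System Sciences*, 43(3), 425–440.
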